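\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Assignment in the Football Differential Game with Single-Capture Pursuers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the football differential game between two teams of arbitrary sizes. No pursuer is slower than any evader, point capture is used, and each pursuer makes at most one capture. The Barrier surface of the one-evader game is usually applied to such conflicts by assigning disjoint groups of pursuers to evaders. The worst case loss caused by this restriction is determined exactly: The best fixed assignment stops at least half as many evaders as any team strategy can guarantee to stop, and the fraction one half cannot be improved for any speed ratio $\gamma\leq 1$. The loss is fully recovered by duplicating every pursuer, or by multiplying the pursuers' speeds by $\sqrt{1+\gamma^2}$, where $\gamma$ is the largest evader to pursuer speed ratio. Any smaller increase of speed leaves the worst case fraction at one half.
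\end{abstract}

\section{Introduction} \label{sec:intro}
A game of kind asks which side can force a win from a given state, and its answer is a Barrier surface \cite{Isaacs65}. In the football game an evader tries to reach the goal line of a field guarded by pursuers. Garcia, Casbeer, and Pachter \cite{Garcia20} gave closed form expressions for the Barrier surface with two pursuers and one evader. They close with the remark that, against several evaders, pursuers have to be assigned to evaders. Otherwise a pursuer may play against more than one opponent at a time, their Barrier surface no longer applies, and the game becomes intractable. This leaves open how much could be gained by solving the unrestricted game.

Assignment is the standard approach to multiplayer reach-avoid games. Pairwise outcomes are combined by a maximum matching in \cite{Chen17}, coalitions of two pursuers are admitted in \cite{Yan20}, and a border defense game with commitment to the initial assignment is analyzed in \cite{Garcia21}. In the plane, the algorithm of \cite{Yan22} attains half of the optimum, and this was recently raised to nearly three quarters in \cite{Zhao26}. These fractions refer to the best \textit{assignment}, which is itself only a lower bound on what the team can achieve. The closest comparison with unrestricted play is due to Shishika, Paulos, and Kumar \cite{Shishika20}, whose defenders are confined to a perimeter and are consumed by a capture. They bound the intruders' score by counting the defenders able to reach them, they show that this bound is exact for a class of initial states, and they exhibit formations where $n+1$ defenders stop $n$ intruders by overlapping pincer maneuvers.

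In this paper we compare the number $A$ of evaders stopped by the best fixed assignment with the number $V$ that the pursuers can guarantee to stop by any strategy. The pursuers move freely in the field, are no slower than the evaders, and capture at most one evader each. For all initial states and all team sizes we prove that
\begin{align}
A\leq V\leq 2A, \label{eq:main}
\end{align}
and we show that every pair of positive integers satisfying \eqref{eq:main} occurs. We also find the exact increase of speed that compensates for the use of a fixed assignment in the worst case. We are not aware of an earlier sharp comparison of $A$ and $V$ that holds over the whole state space.

The main difficulty is the constant in the upper bound. Two pursuers suffice against one evader \cite{Yan20,Zhao26}, so an assignment is a packing of sets of at most three players, and a greedy argument gives $V\leq 3A$. Aharoni's theorem on tripartite hypergraphs \cite{Aharoni01} would give the constant 2 if the pursuers were divided once and for all into a left wing and a right wing. However, a pursuer can be on the left of one evader and on the right of another. We prove a packing theorem that needs no such division. Its proof begins with a lexicographically extremal alternating tree, an idea of Haxell \cite{Haxell95}, and ends with an exchange argument that handles odd structures similar to the blossoms of Edmonds \cite{Edmonds65}. The passage from this theorem to the game uses the counting idea of \cite{Shishika20}, and our extremal formation adapts the pincer maneuvers of that paper.

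The game is stated in Section \ref{sec:problem} and the packing theorem is proved in Section \ref{sec:pack}. Section \ref{sec:upper} contains the upper bounds on $V$, and Section \ref{sec:example} shows that they are sharp. Section \ref{sec:concl} concludes the paper.

\section{The Football DG with Several Evaders} \label{sec:problem}
The field is $\Omega=[0,\bar{x}]\times[0,\infty)$ and the goal line is $G=[0,\bar{x}]\times\{0\}$. There are $N$ pursuers $P_i$ and $M$ evaders $E_j$, with positions $\mathbf{p}_i(t),\mathbf{e}_j(t)\in\Omega$. The controls are measurable velocities subject to
\begin{align}
\|\dot{\mathbf{p}}_i\|\leq v_i, \qquad \|\dot{\mathbf{e}}_j\|\leq u_j. \label{eq:dyn}
\end{align}
The maximum speeds are positive and may all be different. It is assumed throughout that
\begin{align}
\gamma:=\max_{i,j}\, u_j/v_i\leq 1. \label{eq:gamma}
\end{align}
In the initial state $\mathbf{x}$ no evader is on $G$ or at the position of a pursuer. Teammates may share a position.

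A pursuer that coincides with an evader may capture it, and then these two players leave the game. An evader \textit{scores} when it reaches $G$, unless it is captured at or before that instant. An evader that never scores is \textit{stopped}. Let $V(\mathbf{x})$ be the largest integer $k$ such that some non-anticipative strategy of the pursuer team stops at least $k$ evaders against all controls of the evaders. As in \cite{Zhao26}, such a strategy may use the evaders' current velocities. The upper bounds on $V$ below are enforced by open-loop controls, so they also apply to less informed pursuers.

The dominance region of $E_j$ with respect to $P_i$ is
\begin{align}
D_{ij}=\Big\{\mathbf{z}\in\mathbb{R}^2 \ \Big| \ \frac{\|\mathbf{z}-\mathbf{e}_j(0)\|}{u_j}<\frac{\|\mathbf{z}-\mathbf{p}_i(0)\|}{v_i}\Big\}. \nonumber
\end{align}
It is an open Apollonius disk or an open half-plane. Hence the \textit{window} $W_{ij}:=D_{ij}\cap G$ is an interval, possibly empty. The next lemma is known \cite{Isaacs65,Petrosjan93,Zhao26}; a short proof is included for completeness.

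\begin{lemma} \label{lem:dom}
a) If $E_j$ runs straight to a point of $W_{ij}$ at full speed, then $P_i$ cannot meet it at or before its arrival. b) $P_i$ has a strategy that meets $E_j$ no later than the first time $E_j$ leaves $D_{ij}$.
\end{lemma}
\textit{Proof}. a) After a meeting, $P_i$ could accompany $E_j$ and arrive at the same time, contrary to the definition of $D_{ij}$.

b) We use parallel pursuit and omit the indices. Let $\mathbf{d}=\mathbf{e}(0)-\mathbf{p}(0)$ and let $g$ be the gauge function of the convex set $\{\mathbf{w} \,|\, v\|\mathbf{w}\|\leq u\|\mathbf{w}+\mathbf{d}\|\}$, whose interior is $D-\mathbf{e}(0)$. Set $\dot{\mathbf{p}}=\dot{\mathbf{e}}+g(\dot{\mathbf{e}})\mathbf{d}$. Then $\|\dot{\mathbf{p}}\|$ equals $(v/u)\|\dot{\mathbf{e}}\|$ if $g(\dot{\mathbf{e}})>0$ and $\|\dot{\mathbf{e}}\|$ otherwise, so the speed bound holds. We have
\begin{align}
\mathbf{e}(t)-\mathbf{p}(t)=\Big(1-\int_0^t g(\dot{\mathbf{e}})\,ds\Big)\mathbf{d}. \nonumber
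\end{align}
Since $g$ is sublinear, the integral is at least $g(\mathbf{e}(t)-\mathbf{e}(0))$, which is at least 1 when $\mathbf{e}(t)\notin D$. The players have therefore met by that time. Projecting $\mathbf{p}(t)$ onto the convex set $\Omega$ preserves the speed bound and the meeting. \ $\square$

A coalition $C$ of pursuers \textit{wins} against $E_j$ if
\begin{align}
\textstyle\bigcap_{i\in C}W_{ij}=\emptyset. \label{eq:win}
\end{align}
By Lemma \ref{lem:dom}, this holds exactly when $C$ can stop $E_j$ on its own. For $|C|=2$ it is the game of kind considered in \cite{Garcia20}, with ties awarded to the pursuers. An \textit{assignment} of size $k$ gives pairwise disjoint winning coalitions to $k$ different evaders. Let $A(\mathbf{x})$ be the largest size of an assignment. If every assigned pursuer applies Lemma \ref{lem:dom}.b to its own evader, all assigned evaders are stopped. Thus $A\leq V$.

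Two reinforced teams will also be considered. We write $A_d(\mathbf{x})$ for the largest size of an assignment when every pursuer is replaced by two copies with the same position and speed. We write $A_\lambda(\mathbf{x})$ for the largest size when the speed of every pursuer is multiplied by $\lambda\geq1$. The symbol $V$ always refers to the original team.

\section{Disjoint Pairs of Pursuers} \label{sec:pack}
This section is purely combinatorial. A \textit{threshold system} consists of a finite set $U$ of pursuers and a finite set $J$ of evaders. Every evader has two \textit{slots}, and the partner of a slot $\sigma$ is denoted by $\sigma'$. Every slot has an arbitrary function $f_\sigma:U\to\mathbb{R}$. Two distinct pursuers, $p$ in $\sigma$ and $q$ in $\sigma'$, form a \textit{valid pair} of that evader if
\begin{align}
f_\sigma(p)+f_{\sigma'}(q)\geq 0. \label{eq:valid}
\end{align}
A \textit{packing} on $S\subseteq J$ fills the slots of the evaders in $S$ with pairwise disjoint valid pairs; its size is $|S|$. A set $X\subseteq U$ \textit{covers} an evader if every valid pair of that evader has a member in $X$. A packing on $S$ is \textit{closed} if the set of pursuers it uses covers every evader in $S$.

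\begin{theorem} \label{th:closed}
Consider a threshold system in which every evader has a valid pair. Then there is a packing on $J$, or there is a closed packing on a nonempty subset of $J$.
\end{theorem}
\textit{Proof}. Suppose that neither exists. Let $J_0$ be the set of evaders of a largest packing. Fix an evader $k\notin J_0$ and one of its slots $\sigma_0$.

\textit{Step 1: An extremal configuration}. A \textit{configuration} consists of
\begin{itemize}
\item a packing on $J_0$;
\item at most one further pursuer, placed in $\sigma_0'$, while $\sigma_0$ stays empty;
\item a list $\sigma_0,\sigma_1,\ldots,\sigma_t$ of slots of distinct evaders, where $\sigma_1,\ldots,\sigma_t$ belong to evaders in $J_0$,
\end{itemize}
subject to condition (C) below. The slots $\sigma_h$ and $\sigma_h'$ are both called \textit{listed}, with \textit{index} $h$. Let $\theta_h$ be the value of $f_{\sigma_h'}$ at the occupant of $\sigma_h'$, with $\theta_0=-\infty$ if $\sigma_0'$ is empty. The listed slots \textit{request} the pursuers in
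\begin{align}
\begin{array}{l}
R(\sigma_h)=\{w\in U \ | \ f_{\sigma_h}(w)+\theta_h\geq 0\} \\[2pt]
R(\sigma_h')=\{w\in U \ | \ f_{\sigma_h'}(w)>\theta_h\}.
\end{array} \label{eq:req}
\end{align}
The condition is the following.

(C) For $h\geq1$, the occupant of $\sigma_h$ is requested by a slot of index less than $h$.

Configurations exist, with $t=0$, and they are finite in number. Choose one for which $(\theta_0,\ldots,\theta_t)$ is lexicographically largest, where a sequence is larger than its proper prefixes. Call a pursuer \textit{allowed} in a listed slot if, in this configuration, it occupies the slot or is requested by it. Two facts follow from \eqref{eq:valid} and \eqref{eq:req}.

(F1) In every valid pair of a listed evader, at least one member is requested by the slot in which it stands.

(F2) Two distinct pursuers, allowed in $\sigma_h$ and $\sigma_h'$ respectively, form a valid pair.

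Let $S$ be the set of listed evaders and let $X$ be the set of all requested pursuers. By (F1), $X$ covers every evader in $S$. For $w\in X$ fix a slot $\pi(w)$ of least index that requests $w$. If a listed slot is occupied by $w\in X$, its \textit{parent} is $\pi(w)$; otherwise it has no parent. By (C), for $h\geq 1$ the slot $\sigma_h$ has a parent of smaller index.

\textit{Step 2: The parent relation has no cycle}. Suppose it has one, and let $h$ be the least index on the cycle. The slot $\sigma_h$ is not on the cycle, because it is empty or has a parent of smaller index. So $\sigma_h'$ is. Move the occupant of each slot of the cycle to the parent of that slot, and cut the list after $\sigma_h$. By (F2) we still have a packing on $J_0$. The slot $\sigma_h$ and all slots of smaller index are untouched, so (C) holds and $\theta_0,\ldots,\theta_{h-1}$ are unchanged. But $\theta_h$ has increased, a contradiction.

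\textit{Step 3: Every $w\in X$ occupies a listed slot}. If $w$ occupied a slot of an unlisted evader, that slot could be appended to the list, contrary to maximality. Suppose that $w$ occupies no slot. Start at $\pi(w)$ and pass to the parent as long as the current slot is one of $\sigma_1,\ldots,\sigma_t$. The indices strictly decrease, so this chain ends at $\sigma_0$ or at some $\sigma_h'$. Put $w$ in the first slot of the chain, move the occupants one step along it, and discard the old occupant of the last slot, if any.

If the last slot is $\sigma_h'$, cutting the list after $\sigma_h$ gives a larger configuration, as in Step 2. If it is $\sigma_0$, then $R(\sigma_0)\neq\emptyset$, so $\sigma_0'$ is occupied. By (F2) we then have a packing on $J_0\cup\{k\}$. Both outcomes are impossible.

\textit{Step 4: Labeled trees}. The rest of the proof repeatedly uses the following fact.

(F3) There is no packing whose pursuers cover $k$ and all of its own evaders. In particular, no packing on a subset of $S$ uses all of $X$.

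Indeed, such a packing would be closed, and it would be nonempty because $k$ has a valid pair. As a first consequence, $\sigma_0'$ is occupied: otherwise, by Step 3, the present packing restricted to $S\setminus\{k\}$ would use all of $X$. Thus $\sigma_0$ is the only empty listed slot.

Build a set $T$ of listed slots, starting from $\{\sigma_0\}$. Whenever a slot in $T$ requests a pursuer $w$ whose slot is not yet in $T$, add that slot and join the two by an edge labeled $w$. When this process ends, let $Z$ be the set of occupants of slots in $T$. Then $|Z|=|T|-1$ and, by Step 3,
\begin{align}
R(\sigma)\subseteq Z \quad \text{for all } \sigma\in T. \label{eq:closedT}
\end{align}
A \textit{labeled tree} is any tree on $T$ whose edges are labeled bijectively by $Z$, each label being allowed in both ends of its edge. We have just built one. To \textit{root} a labeled tree at $\rho\in T$ means to leave $\rho$ empty and to fill every other slot of $T$ with the label of the first edge on its path to $\rho$. This places each member of $Z$ exactly once, in a slot where it is allowed.

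\textit{Step 5: If $\rho\in T$, then $\rho'\in T$}. Suppose that $\rho'\notin T$. Follow parents from $\rho'$. By Step 2 this chain ends at a slot without a parent. It never enters $T$, because a slot whose parent is in $T$ is itself in $T$. Its last slot is therefore different from $\sigma_0$, and it is occupied by a pursuer outside $X$. Discard that pursuer and move the other occupants one step along the chain, so that $\rho'$ becomes empty. Also root a labeled tree at $\rho$. By (F2), the result is a packing on all evaders of $S$ except the one that owns $\rho$ and $\rho'$. It uses all of $X$, contrary to (F3).

\textit{Step 6: An exchange of edges}. By Step 5, $T$ consists of both slots of each evader in a set $S_T$ that contains $k$. By (F1) and \eqref{eq:closedT}, $Z$ covers every evader in $S_T$. Call $w\in Z$ \textit{strong} for $\sigma\in T$ if
\begin{align}
f_\sigma(w)+f_{\sigma'}(q)\geq0 \quad \text{for some } q\in U\setminus Z. \label{eq:strong}
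\end{align}
In that case $w$ is allowed in $\sigma$, again by (F1) and \eqref{eq:closedT}.

Choose a labeled tree that maximizes the number of incidences between a slot and an edge whose label is strong for that slot. Let every slot point to the first edge on the path to its partner. There are more slots than edges, so some edge is pointed to by both of its ends. Call these ends $\sigma$ and $\rho$, and let $w$ be the label. We claim that $w$ is strong for no slot of $T$.

Suppose that $w$ is strong for $\sigma$. Root the tree at $\sigma'$, which puts $w$ in $\sigma$, and fill $\sigma'$ with the pursuer $q$ of \eqref{eq:strong}. This is a packing on $S_T$ that uses all of $Z$, contrary to (F3). The same argument applies to $\rho$.

Suppose now that $w$ is strong for a third slot $\eta$. Delete the edge $\sigma\rho$. By symmetry we may assume that $\eta$ lies in the component of $\sigma$. Join $\eta$ to $\rho$ by an edge labeled $w$. This labeled tree has one more strong incidence, a contradiction. The claim is proved.

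It follows that $Z\setminus\{w\}$ covers every evader in $S_T$, since a valid pair avoiding this set would consist of $w$ and a pursuer outside $Z$. Root the tree at $\sigma'$ and remove $w$ from $\sigma$. What remains is a packing on all but one of the evaders in $S_T$, and it uses exactly $Z\setminus\{w\}$. This contradicts (F3). \ $\square$

\begin{corollary} \label{cor:dec}
Every threshold system has sets $X\subseteq U$ and $Y\subseteq J$ such that $X$ covers every evader outside $Y$, and there is a packing of size $\frac12|X|+|Y|$.
\end{corollary}
\textit{Proof}. Use induction on $|J|$. If there is a packing on $J$, take $X=\emptyset$ and $Y=J$. An evader without a valid pair is covered by every set and may be deleted. In the remaining case Theorem \ref{th:closed} gives a closed packing on some $S\neq\emptyset$, which uses a set $X_0$ of $2|S|$ pursuers. Apply the induction hypothesis to the system on $U\setminus X_0$ and $J\setminus S$ to obtain $X_1$ and $Y$. Take $X=X_0\cup X_1$ and combine the two packings. \ $\square$

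\textit{Remark}. The threshold form \eqref{eq:valid} cannot be replaced by an arbitrary family of pairs. Take four pursuers and three evaders, and give each evader the two pairs of a different perfect matching of the four pursuers. The largest packing has size one, but three players must be deleted to destroy all valid pairs. The fact that two pursuers suffice against one evader is therefore not enough to obtain Corollary \ref{cor:dec}.

\section{Bounds on Unrestricted Play} \label{sec:upper}
We now return to the differential game.

\begin{theorem} \label{th:upper}
Consider the football game of Section \ref{sec:problem}, with $\gamma\leq1$ and at most one capture per pursuer. For every initial state,
\begin{align}
V&\leq 2A, \label{eq:ub1}\\
V&\leq A_d, \label{eq:ub2}\\
V&\leq A_\lambda \quad \text{for } \lambda\geq\sqrt{1+\gamma^2}. \label{eq:ub3}
\end{align}
The evaders can enforce each bound by running along straight lines chosen at the initial time.
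\end{theorem}
\textit{Proof}. We first express the windows as a threshold system. Let $U$ consist of the pursuers and $2M+1$ fictitious \textit{idle} pursuers, all of whose windows are equal to $G$. Fix an evader and write $W_p$ for its window with respect to $p\in U$. For every subfamily of these windows with nonempty intersection choose one point of the intersection. Let $\mathbf{z}_1,\ldots,\mathbf{z}_L$ be the distinct chosen points from left to right. If $W_p\neq\emptyset$, let $\alpha(p)$ and $\beta(p)$ be the first and the last index of a chosen point in $W_p$. If $W_p=\emptyset$, let $\alpha(p)=L+1$ and $\beta(p)=0$. Give the two slots of this evader the functions
\begin{align}
f_\sigma(p)=-\beta(p), \qquad f_{\sigma'}(q)=\alpha(q)-1, \nonumber
\end{align}
so that distinct $p$ and $q$ form a valid pair when $\beta(p)<\alpha(q)$. This system has two properties.

(i) The windows of a valid pair are disjoint. Otherwise they would share a chosen point, whose index would be at least $\alpha(q)$ and at most $\beta(p)$. After the idle pursuers are dropped, a packing is therefore an assignment of the same size.

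(ii) If $C\subseteq U$ contains an idle pursuer and no valid pair of the evader, then $\bigcap_{p\in C}W_p\neq\emptyset$. Indeed, no $p\in C$ has an empty window, since it would form a valid pair with the idle pursuer. Hence $\alpha(q)\leq\beta(p)$ for all $p,q\in C$, including $p=q$. The windows are intervals, so all of them contain the chosen point of index $\max_{q\in C}\alpha(q)$.

Take $X$ and $Y$ from Corollary \ref{cor:dec}. By (i),
\begin{align}
\tfrac12|X|+|Y|\leq A\leq M. \label{eq:count}
\end{align}
In particular $|X|\leq 2M$, so $U\setminus X$ contains an idle pursuer. By (ii), every evader outside $Y$ has a point of $G$ that lies in its windows with respect to all pursuers outside $X$. Let it run straight to that point at full speed, and let the evaders in $Y$ run straight to any point of $G$. By Lemma \ref{lem:dom}.a, only pursuers in $X$ can capture evaders outside $Y$, and each of them captures at most one. At most $|X|+|Y|$ evaders are stopped, and \eqref{eq:ub1} follows from \eqref{eq:count}.

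To prove \eqref{eq:ub2}, apply the same construction to the duplicated team. Now $\frac12|X|+|Y|\leq A_d$. Let $X^*$ be the set of original pursuers that have both copies in $X$, so that $|X^*|\leq\frac12|X|$. Every other original pursuer has a copy in $U\setminus X$. The straight runs given by (ii) can therefore be intercepted, in the original game, only by members of $X^*$. Hence $V\leq|X^*|+|Y|\leq A_d$.

To prove \eqref{eq:ub3}, let every $E_j$ run at full speed to its nearest point $\mathbf{g}_j$ of $G$, at distance $y_j$. Some play of the pursuers captures at least $V$ evaders, using different pursuers. If $P_i$ captures $E_j$, then $\|\mathbf{p}_i(0)-\mathbf{g}_j\|\leq v_iy_j/u_j$ by Lemma \ref{lem:dom}.a. For every $\mathbf{z}\in G$ the Cauchy--Schwarz inequality gives
\begin{align}
\|\mathbf{p}_i(0)-\mathbf{z}\|&\leq \frac{v_i}{u_j}\,y_j+\|\mathbf{g}_j-\mathbf{z}\| \nonumber\\
&\leq\sqrt{v_i^2/u_j^2+1}\ \|\mathbf{e}_j(0)-\mathbf{z}\| \nonumber\\
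&\leq\frac{\lambda v_i}{u_j}\,\|\mathbf{e}_j(0)-\mathbf{z}\|. \nonumber
\end{align}
At speed $\lambda v_i$ the window $W_{ij}$ is empty, and $P_i$ wins alone against $E_j$. These one-on-one pairings form the required assignment. \ $\square$

Theorem \ref{th:upper} locates the winning regions of the unrestricted game in terms of the one-evader Barrier surfaces alone. For every $k$,
\begin{align}
\{\mathbf{x} \,|\, A\geq k\}\subseteq\{\mathbf{x} \,|\, V\geq k\}\subseteq\{\mathbf{x} \,|\, A\geq \lceil k/2\rceil\}. \nonumber
\end{align}
It also shows that an algorithm which attains a fraction $c$ of the best assignment attains at least the fraction $c/2$ of $V$.

\textit{Remark}. The bounds \eqref{eq:ub1} and \eqref{eq:ub2} hold for any closed convex planar field and any nonempty closed convex goal set $G$ in it. The rays from $\mathbf{e}_j(0)$ that meet $G$ are linearly ordered by angle. Redefine $W_{ij}$ as the set of those rays whose first point in $G$ belongs to $D_{ij}$. Since $D_{ij}$ is convex and contains $\mathbf{e}_j(0)$, these are the rays that meet the convex set $D_{ij}\cap G$, so they form an interval. Lemma \ref{lem:dom}, condition \eqref{eq:win}, and the two proofs then apply as before.

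\section{Extremal Formations} \label{sec:example}
A single family of formations shows that the three bounds of Theorem \ref{th:upper} are sharp.

\begin{theorem} \label{th:example}
Let the pursuers have speed 1 and the evaders speed $\gamma\in(0,1]$, and let $1\leq\lambda<\sqrt{1+\gamma^2}$. For every $M\geq1$ and every field width there is a nonempty open set of initial states, with $M+1$ pursuers and $M$ evaders, on which
\begin{align}
V=M, \qquad A=A_\lambda=\lceil M/2\rceil. \label{eq:ex}
\end{align}
At these states no single pursuer wins against any evader, even at speed $\lambda$.
\end{theorem}
\textit{Proof}. Let $c=\sqrt{\lambda^2/\gamma^2-1}$. The assumption on $\lambda$ gives $c\gamma<1$. Choose $h>\gamma$ with $ch<1$, and then $K\geq5$ so large that
\begin{align}
h>\gamma\Big(1+\frac{1}{K-1}\Big), \qquad ch<1-\frac{2}{K}. \label{eq:par}
\end{align}
Ignore the sidelines for the moment. Place $P_0$ at the origin and, for $j=1,\ldots,M$, let
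\begin{align}
\mathbf{p}_j(0)=(2K^j,0), \qquad \mathbf{e}_j(0)=(K^j,hK^j). \nonumber
\end{align}

Consider any pursuer and the evader $E_j$, whose height is $y=hK^j$. Their horizontal distance $\delta$ satisfies $\delta\geq(1-2/K)K^j>cy$. Let $\mathbf{z}$ be the point of the $x$-axis at horizontal distance $y^2/\delta$ from $E_j$, on the side away from the pursuer. The ratio of the pursuer's distance to $\mathbf{z}$ and the evader's distance to $\mathbf{z}$ is
\begin{align}
\frac{\delta+y^2/\delta}{\sqrt{y^2+y^4/\delta^2}}=\sqrt{1+\delta^2/y^2}>\sqrt{1+c^2}=\frac{\lambda}{\gamma}. \label{eq:ratio}
\end{align}
So the evader reaches $\mathbf{z}$ first, even if the pursuer has speed $\lambda$. By scaling and translating the formation we may assume that the players and these finitely many points $\mathbf{z}$ lie strictly between the sidelines; we keep the above coordinates. Every winning coalition then has at least two members, and
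\begin{align}
A\leq A_\lambda\leq\lfloor (M+1)/2\rfloor=\lceil M/2\rceil. \label{eq:Aub}
\end{align}

We now stop all evaders with pursuers of speed 1 that stay on $G$. The strategy has $M$ stages. Stage $j$ begins at a time
\begin{align}
t_j\leq\sum_{l=1}^{j-1}K^l<\frac{K^j}{K-1} \label{eq:time}
\end{align}
with a \textit{free} pursuer whose abscissa is in $[0,2K^{j-1}]$, and with $P_j,\ldots,P_M$ still at their initial positions. For $j=1$ we take $t_1=0$ and the free pursuer is $P_0$.

By \eqref{eq:time} and $K\geq5$, the abscissa of $E_j$ at time $t_j$ differs from $K^j$ by less than $K^j/4$. It is therefore strictly between those of the free pursuer and $P_j$. These two run toward each other at full speed. They would meet within time $K^j$, so by continuity one of them has the same abscissa as $E_j$ at some first time $t_{j+1}\leq t_j+K^j$. Up to that time the height of $E_j$ is at least
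\begin{align}
hK^j-\gamma\Big(1+\frac{1}{K-1}\Big)K^j>0, \nonumber
\end{align}
so it has not scored. From then on the aligned pursuer copies the horizontal velocity of $E_j$, and captures it if it ever reaches $G$. The other pursuer has its abscissa in $[0,2K^j]$ and is the free pursuer of the next stage. This proves $V=M$. Together with \eqref{eq:ub1} and \eqref{eq:Aub} it gives \eqref{eq:ex}.

Finally, \eqref{eq:ratio} and the estimates on the evaders' abscissas and heights are finitely many strict inequalities. From a sufficiently close initial state, the pursuers first move to the nominal positions and then follow the same strategy, and all these inequalities persist. Hence the conclusions hold on an open set. \ $\square$

For even $M$ we have $V=2A=2A_\lambda$. The worst case ratio $V/A_\lambda$ is thus equal to 2 for all $1\leq\lambda<\sqrt{1+\gamma^2}$, and it drops to 1 at $\lambda=\sqrt{1+\gamma^2}$. For same speed players the critical factor is $\sqrt2$. Moreover, an assignment that stops all $M$ evaders with copies of these $M+1$ pursuers needs $2M$ copies. Since $M$ is arbitrary, the doubling of the team in \eqref{eq:ub2} cannot be replaced by a smaller constant factor, however the copies are distributed.

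\begin{corollary} \label{cor:pairs}
Fix a common speed ratio $\gamma\in(0,1]$ and a field width, and let $a$ and $m$ be positive integers. There are teams and an initial state with $A=a$ and $V=m$ if and only if $a\leq m\leq 2a$.
\end{corollary}
\textit{Proof}. Necessity follows from $A\leq V$ and \eqref{eq:ub1}. For sufficiency, start from Theorem \ref{th:example} with $M=m$ and duplicate the pursuers one at a time. All $m$ evaders can be stopped at every step. Each new pursuer increases $A$ by zero or one. The initial value of $A$ is $\lceil m/2\rceil$, and by \eqref{eq:ub2} its final value is $m$. \ $\square$

\textit{Remark}. The limit of one capture per pursuer cannot be dropped from Theorem \ref{th:upper}. A single sufficiently fast pursuer that survives its captures stops any given set of evaders, while $A\leq1$.

\section{Conclusions} \label{sec:concl}
The worst case cost of extending the football Barrier surface to several evaders by assignment has been determined, for single-capture pursuers that are no slower than the evaders. Unrestricted cooperation can double the number of evaders that are guaranteed to be stopped, and it can never do more. Doubling the team, or increasing its speed by the factor $\sqrt{1+\gamma^2}$, makes a fixed assignment at least as effective as optimal play by the original team, and neither factor can be reduced. These results bound $V$ at every state but do not compute it, and the proof of Theorem \ref{th:closed} does not provide a polynomial-time algorithm.

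\end{document}
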